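\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\hcS}{\widehat{\mathcal{S}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cost}{\operatorname{Cost}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Block diagonal preconditioning is optimal among deterministic methods for block tridiagonal saddle point problems with coarsely approximated Schur complements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider symmetric block tridiagonal saddle point problems with $n$ blocks whose nested Schur complements are positive definite and known up to a spectral equivalence factor $\kappa$. A Krylov method with the block diagonal preconditioner reaches relative error $\varepsilon$ with $O(\kappa n^2\ln(1/\varepsilon))$ block products and block solves. We prove that, for $n\ge12$ and $\kappa$ above an absolute constant, every deterministic method that accesses the problem through these operations needs $\Omega(\kappa\, n^{2-\kappa^{-1/200}}\ln(1/\varepsilon))$ of them, in the worst case over all such problems and all block sizes. The two bounds agree up to an absolute constant if also $\kappa\ge(\ln n)^{200}$. In that range no choice of signs, triangular or factorized form, permutation or inner iteration improves the worst-case order of the block diagonal method.
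\end{abstract}

{\bf Keywords} Schur complement; block tridiagonal systems; inexact preconditioners; lower complexity bounds; Hardy inequality.

\section{Introduction}
Poroelasticity, coupled flow problems and PDE-constrained optimization give rise to linear systems $\cA u=f$ with a matrix of the form
\begin{equation}\label{eq:A}
\cA=\begin{bmatrix}
A_1&B_1^T&&\\
B_1&-A_2&\ddots&\\
&\ddots&\ddots&B_{n-1}^T\\
&&B_{n-1}&(-1)^{n-1}A_n
\end{bmatrix};
\end{equation}
see \cite{BG26,CJL,SZ}. We assume that every $A_k$ is symmetric positive semidefinite and that the nested Schur complements
\[
S_1=A_1,\qquad S_{k+1}=A_{k+1}+B_kS_k^{-1}B_k^T
\]
are positive definite. If one can solve with each $S_k$, the block $LDU$ factorization gives $u$ after $2n-1$ block solves. Usually one can only solve with symmetric positive definite approximations $\hS_k$. We measure their quality by a number $\kappa\ge1$ such that
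\begin{equation}\label{eq:kappa}
\kappa^{-1}\hS_k\preceq S_k\preceq\hS_k,\qquad k=1,\dots,n.
\end{equation}

Many solvers can be assembled from these ingredients. The block diagonal and block triangular preconditioners for $n=2$ are analyzed in \cite{Ipsen,MGW}. For general $n$, Sogn and Zulehner \cite{SZ} showed that the exact block diagonal preconditioner gives a condition number of order $n$. Eigenvalue bounds for its inexact versions are given in \cite{BMPP,BG23}. Pearson and Potschka \cite{PP} introduced a factorized preconditioner whose exact version leaves only the eigenvalues $\pm1$. Cai, Ju and Li \cite{CJL} compared diagonal and triangular forms, different signs in front of the Schur complements, and nested and additive elimination orders. They proved that suitable signs give positively stable preconditioned systems in the exact case, and observed that these signs also perform best in inexact computations.

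Behind these comparisons is the question of how the approximations $\hS_k$ are best used. An eigenvalue analysis treats one preconditioner at a time and cannot answer it. Here we compare all deterministic methods at once, counting products with the blocks of $\cA$ and solves with the $\hS_k$. The block diagonal method takes $O(\kappa n\ln(1/\varepsilon))$ iterations, each of which touches all $n$ blocks. In view of the exact case one might hope to save a factor $n$. We show that this is impossible when the approximations are coarse. If $n\ge12$ and $\kappa$ exceeds both an absolute constant and $(\ln n)^{200}$, then the optimal worst-case cost, over all block sizes, is
\[
\Theta\bigl(\kappa\,n^2\ln(1/\varepsilon)\bigr).
\]
For a fixed large $\kappa$ and $n\to\infty$, the exponent of $n$ is at least $2-\kappa^{-1/200}$.

Classical lower bounds for linear systems \cite{Nem} use a long chain of coordinates that must be discovered one after another. Such a chain can account for the factor $\kappa n$, but a method can follow it by working on one block at a time. An extra factor equal to the number of components is known for finite sums, where Woodworth and Srebro \cite{WS} let an adversary choose the components that carry the next link. Blockwise lower bounds for other classes of saddle point problems appear in \cite{LG,NDPDG}. The difficulty in our setting is that (\ref{eq:kappa}) must hold for every $k$, with $\kappa$ much smaller than $n$, whatever order of work the method chooses. To our knowledge, no lower bound of order $\kappa n^2$ has been published under this hypothesis.

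We encode the solution as a random walk that moves in response to the work done by the method, and we reduce (\ref{eq:kappa}) to a Hardy inequality for this walk. The adaptive adversary and the hiding of coordinates by orthogonal embeddings are taken from \cite{CDHS,Nem,WS}. The redistribution over nested intervals resembles the rebalancing of sparse tables \cite{IKR}, and we use an augmented Lagrangian term as in \cite{GG}.

The paper is organized as follows. Section~\ref{sec:cost} defines the cost and states the main theorem. Section~\ref{sec:walk} constructs the walk, and Section~\ref{sec:energy} proves the energy estimates. Section~\ref{sec:schur} turns the walk into a system (\ref{eq:A}) and bounds its Schur complements. The lower bound is proved in Section~\ref{sec:proof}, and Section~\ref{sec:end} contains concluding remarks.

\section{The cost of Schur complement based methods for $n$-tuple block tridiagonal problems}\label{sec:cost}
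Let $\hcS=\operatorname{diag}(\hS_1,\dots,\hS_n)$ and $\|u\|_{\hcS}^2=u^T\hcS u$. The Euclidean norm is denoted by $|\cdot|$.

\medskip
{\bf Definition.} In a \emph{block step}, a method chooses an index $k$ and arbitrary vectors $z_{k-1},z_k,z_{k+1},h$. It receives
\[
y=B_{k-1}z_{k-1}+(-1)^{k-1}A_kz_k+B_k^Tz_{k+1}\qquad\text{and}\qquad\hS_k^{-1}(h-y),
\]
where terms with indices out of range are omitted. A \emph{deterministic method} knows $n$, $\kappa$, $\varepsilon$, the block sizes and $f$. Each of its steps, its decision to stop, and its output $\tilde u$ are arbitrary functions of these data and of the earlier answers. We write $\Cost(n,\kappa,\varepsilon)$ for the least $T$ such that some deterministic method achieves
\[
\|\tilde u-u\|_{\hcS}\le\varepsilon\|u\|_{\hcS}
\]
within $T$ block steps, for all block sizes, all $f$, and all systems satisfying (\ref{eq:kappa}).

\medskip
A product with one block, or a solve with one $\hS_k$, takes one step. The definition therefore covers Krylov methods with diagonal, triangular or factorized preconditioners built from the $\hS_k$, with any signs and scalings. It also covers flexible methods, inner iterations with adaptive stopping rules, and inner iterations for the Schur complements of a permuted system.

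The following upper bound is a consequence of \cite{SZ}. We include a short proof.

\begin{proposition}\label{prop:upper}
Under (\ref{eq:kappa}), the eigenvalues of $\hcS^{-1}\cA$ have moduli in $[1/(n\kappa),3]$. There is an absolute constant $C$ such that $\Cost(n,\kappa,\varepsilon)\le C\kappa n^2\ln(1/\varepsilon)$ for $0<\varepsilon\le1/2$.
\end{proposition}
\begin{proof}
Scale the blocks so that $S_k=I$. Then $\|A_k\|,\|B_k\|\le1$, so $\|\cA\|\le3$. The block $LDU$ factorization shows that $\cA^{-1}$ has diagonal blocks $(-1)^{k-1}Y_k$, where $Y_n=I$ and $Y_k=I-B_k^TY_{k+1}B_k$. Its $(j,k)$ block for $j>k$ is $\pm Y_jB_{j-1}\cdots B_k$. By induction $0\preceq Y_k\preceq I$, so every block has norm at most one and $\|\cA^{-1}\|\le n$. Now (\ref{eq:kappa}) gives the eigenvalue bounds.

The matrix $\hcS^{-1}\cA$ is self-adjoint in the $\hcS$ inner product. After $m$ Chebyshev iterations for its square, the relative error is at most $2\exp(-2m/(3n\kappa))$. These iterations take $2mn$ block steps.
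\end{proof}

Our main result is the following converse.

\begin{theorem}\label{thm:main}
There are absolute constants $c,\kappa_0>0$ such that, for all $n\ge12$, $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/2$,
\[
\Cost(n,\kappa,\varepsilon)\ \ge\ c\,\kappa\,n^{2-\kappa^{-1/200}}\ln(1/\varepsilon).
\]
\end{theorem}

\begin{corollary}\label{cor:tight}
If $n\ge12$, $\kappa\ge\max\{\kappa_0,(\ln n)^{200}\}$ and $0<\varepsilon\le1/2$, then
\[
(c/e)\,\kappa n^2\ln(1/\varepsilon)\le\Cost(n,\kappa,\varepsilon)\le C\kappa n^2\ln(1/\varepsilon).
\]
\end{corollary}

{\bf Remark 1.} Suppose that accuracy is measured by the relative residual in the $\hcS^{-1}$ norm, and let $\varepsilon\le(3n\kappa)^{-2}$. By Proposition~\ref{prop:upper}, a relative residual $\varepsilon$ implies a relative error at most $\sqrt\varepsilon$. Hence the lower bounds hold with $c/2$ in place of $c$. In the range of Corollary~\ref{cor:tight}, their order is attained by MINRES with the preconditioner $\hcS$.

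\section{A random walk driven by the order of the block steps}\label{sec:walk}
Fix integers $b\ge64$, $d\ge0$ and $T_0\ge b^{38}$, and put
\begin{equation}\label{eq:par}
\begin{gathered}
\eta=b^{-1/2},\qquad\delta=b^{-4},\qquad\theta=b^{-6},\qquad F=b^{12},\qquad K=b^{19},\\
\Lambda=FT_0,\qquad P=\lfloor(1-4\eta)b^2\rfloor,\qquad T_j=P^jT_0.
\end{gathered}
\end{equation}
Note that $\eta\le1/8$ and $\Lambda\ge FK^2$. In the end $n$ will be of order $b^d$ and $\kappa$ of order $\Lambda$.

\subsection{Windows and phases}
We arrange positions $1,\dots,N$ in a tree of intervals called \emph{windows}. A window of level $0$ is a single position, called a \emph{site}. A window of level $j\in\{1,\dots,d\}$ consists, in increasing order, of one position called its \emph{lower hub}, $b$ children of level $j-1$, and one position called its \emph{upper hub}. The \emph{root} has level $d+1$. It consists of a lower hub, three children of level $d$, and an upper hub. Thus $N\le6b^d$. The additional position $0$ is called the \emph{sink}.

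A \emph{schedule} is a finite sequence of sites, called \emph{hits}, whose length is a positive multiple of $T_d$. Every window counts the hits at its sites. Its threshold is $T_j$ if its level is $j\le d$. The threshold of the root is also $T_d$. When a hit brings some counters to their thresholds, let $J$ be the largest window concerned. Then $J$ and all its descendants end their current \emph{phase} with this hit, and their counters return to zero. Either $J$ is the root or its level is less than $d$. Every phase of the root consists of exactly $T_d$ hits.

A window $I$ of level $1,\dots,d$ carries a probability vector $\pi_I$ on its children, whose entries we call \emph{shares}. It is set to the uniform vector at the start of each phase of $I$. The root always gives share one to its highest child.

\subsection{The walk}
To \emph{place} the walker in a window, choose a child according to the current shares and repeat until a site is reached. The walker then waits at this site. When the walker \emph{drops} from a window $I$, it is placed in the next lower sibling of $I$. If $I$ is a lowest child, the walker drops from the parent as well. If it drops from the root, it goes to the sink and stops.

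We record the motion by \emph{states}, each of which has a position. The walker starts in a state at the upper hub of the root and is placed in the root. The hits are then processed in order.
\begin{enumerate}
\item[(a)] If no phase ends, one state is created at the site that is hit. A walker waiting there passes through this state. It drops from the site with probability $\delta/T_0$, and otherwise waits there again.
\item[(b)] If $J$ is the largest window whose phase ends and $J$ has a parent $I$, we say that $I$ \emph{calls} $J$. States are created at all sites of $J$ and at both hubs of $I$. A walker waiting in $J$ passes through the state at its site and moves to the lower hub of $I$. There it drops from $I$ with probability $\theta$, and otherwise moves to the upper hub of $I$.

Let $s=\pi_I(J)$. If $s\le b^{-3}$, a walker at the upper hub is placed in $J$. If $s>b^{-3}$, the call is \emph{active}. The walker is then placed in $J$ with probability $1-\eta$, and in a uniformly chosen child of $I$ with probability $\eta$. At an active call, wherever the walker may be, the amount $\eta s$ is taken from the share of $J$ and divided equally among all $b$ children.
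\item[(c)] If the phase of the root ends, states are created at all sites and at both hubs of the root. A waiting walker passes through the state at its site and moves to the lower hub. There it goes to the sink with probability $1/F$, or with probability one at the last hit of the schedule. Otherwise it moves to the upper hub and is placed in the root.
\end{enumerate}

The shares and the states depend only on the schedule. The successive states of the walker form a Markov chain on a finite acyclic graph. An edge along which the walker goes to wait at a site ends at the next state created there. We add a \emph{source edge} from position $N+1$ to the initial state. Let $\mu(v)$ and $\mu(e)$ be the probabilities of passing through a state $v$ and an edge $e$, with $\mu=1$ on the source edge. States and edges of probability zero are deleted. The only upward edges lead from the lower hub of a window to its upper hub. All other edges go downward or join consecutive states at one site.

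A \emph{visit} to a window $I$ starts when the walker is placed in $I$, possibly in the course of being placed in an ancestor. It ends when the walker drops from $I$ or the phase of $I$ ends. The following bounds hold for every schedule, conditionally on the history up to the start of the visit.

\begin{lemma}\label{lem:visit}
Consider a visit to a window $I$ of level $j\le d$.
\begin{enumerate}
\item[(i)] It ends with a drop from $I$ with probability at most $\delta$.
\item[(ii)] If $j\ge1$, it contains on average at most $1-2\eta$ visits to any given child.
\item[(iii)] If $j\ge1$, it passes through any given lower hub state of $I$ created later in the same phase with probability at least $b^{-3}/4$.
\end{enumerate}
A visit to the root contains at most one visit to each child, and reaches the lower hub of the root with probability at least $1-1/F$.
\end{lemma}
\begin{proof}
A visit to a site passes through at most $T_0$ states, which gives (i) for $j=0$. Let $j\ge1$ and assume (i) for the children. A phase of $I$ contains at most $P$ calls by $I$. Until its first drop from $I$ or from a child, the walker follows a \emph{reference chain} on the children, which moves only at calls, as in rule (b). By construction, the distribution of this chain equals $\pi_I$ for the rest of the phase.

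Let $s_1,\dots,s_m$, where $m\le P$, be the shares of the called children at the active calls of the whole phase. An active call with share $s$ changes $|\pi_I|^2$ by
\[
-2\eta s(s-1/b)+\eta^2s^2(1-1/b).
\]
The initial uniform vector minimizes $|\pi_I|^2$, so these changes have a nonnegative sum. Therefore $(1-\eta/2)\sum s_l^2\le b^{-1}\sum s_l$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:shares}
\frac1b\sum_ls_l\le\frac{P}{b^2(1-\eta/2)}\le1-\frac72\eta.
\end{equation}
Fix a child $J$. Let $a$ be the sum of its shares at its active calls, and let $a'$ be its share at the end of the phase. Then $a'=1/b-\eta a+(\eta/b)\sum s_l$. By (\ref{eq:shares}),
\[
a+a'\le a+\frac{a'}\eta=\eta+\frac1b\sum_ls_l\le1-\frac52\eta.
\]
Its shares at inactive calls add up to at most $Pb^{-3}\le\eta^2$. Each visit of the reference chain to $J$ ends with a call of $J$ or with the phase of $I$. Hence the expected number of these visits is at most $1-\frac52\eta+\eta^2\le1$.

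It follows that a drop from some child occurs with probability at most $b\delta$. Between two calls the walker can only change to a lower child, so there are never more than $P+1\le b^2$ visits to $J$. Drops therefore add at most $b^3\delta=\eta^2$ to the expectation. This proves (ii).

By (ii), the walker passes on average through at most $b$ lower hub states of $I$. It drops from $I$ either at such a state or by dropping from the lowest child. The probability of this is at most $b\theta+(1-2\eta)\delta\le\delta$, which proves (i).

No share ever falls below $(1-\eta)b^{-3}\ge b^{-3}/2$. Given the path of the reference chain, the walker follows it to the end of the phase with probability at least $1-b^2(\delta+\theta)\ge1/2$. This proves (iii).

Finally, the children of the root are visited in decreasing order. The walker misses the lower hub of the root only if it drops from all three, which has probability at most $\delta^3=1/F$.
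\end{proof}

A state \emph{belongs} to a window $J$ if it lies at the lower hub of $J$, or at $J$ itself when $J$ is a site. Let $v$ belong to $J$ and $v'$ to $I$. We write $v\prec v'$ if $J\subsetneq I$, the state $v$ is created no later than $v'$, and both are created in the same phase of $I$. Since phases are nested, this relation is transitive. For a given $v$ there are at most $b^2$ such states $v'$ on each level, and at most one of them belongs to the root.

\begin{lemma}\label{lem:mass}
Let $v'$ belong to a window $I$ of level $j'$, and let $J\subsetneq I$ have level $j$. The sum of $\mu(v)$ over all $v\prec v'$ that belong to $J$ is at most
\[
\mu(v')\cdot\begin{cases}
4b^4(1-2\eta)^{j'-j}&\text{if }j\ge1,\\
4b^3T_0(1-2\eta)^{j'}&\text{if $j=0$ and $I$ is not the root},\\
2T_0&\text{if $j=0$ and $I$ is the root}.
\end{cases}
\]
\end{lemma}
\begin{proof}
Let $m$ be the expected number of visits to $I$ that take place in the phase of $v'$ and start before $v'$. The walker passes through $v'$ at most once. Thus Lemma~\ref{lem:visit} gives $m\le4b^3\mu(v')$, and $m\le2\mu(v')$ for the root.

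A state $v\prec v'$ can be passed only during one of these visits. Each of them contains on average at most $(1-2\eta)^{j'-j}$ visits to $J$, or $(1-2\eta)^{d-j}$ if $I$ is the root. A visit to $J$ passes on average through at most $b$ states belonging to $J$ if $j\ge1$, and through at most $T_0$ if $j=0$. Multiplying these bounds proves the lemma.
\end{proof}

\section{Energy estimates for flows along the walk}\label{sec:energy}
From now on, $\lesssim$ denotes an inequality up to an absolute constant. In particular, the constant does not depend on $b$, $d$, $T_0$ or the schedule.

Let $V_i$ be the set of states at position $i$, and let $E_i$ be the set of edges with an end at a position $\le i$. Let $\Gamma_i\subset E_i$ consist of the edges whose other end is at a position $>i$. We split $\Gamma_i$ into the downward edges $\Gamma_i^\downarrow$ and the upward edges $\Gamma_i^\uparrow$. The set $E_0=\Gamma_0$ consists of the edges to the sink.

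A \emph{flow} is a vector $x\in\R^{E_i}$. For a state $v$ at a position $\le i$, let $x_v^-$ and $x_v^+$ be the restrictions of $x$ to the edges entering and leaving $v$. Let $\alpha_v$ and $\beta_v$ be the unit vectors with entries $(\mu(e)/\mu(v))^{1/2}$ on these two sets of edges. Put
\[
p_v=\alpha_v^Tx_v^-,\qquad q_v=\beta_v^Tx_v^+,\qquad r_v=p_v-q_v.
\]
The flow is \emph{balanced up to $i$} if $r_v=0$ at all positions $\le i$. With $v$ ranging over the states at positions $\le i$, define
\[
D^-x=\bigl(x_{\Gamma_0},(x_v^--p_v\alpha_v)_v\bigr),\qquad
D^+x=(x_v^+-q_v\beta_v)_v,\qquad
\cE_i(x)=|D^-x|^2+|D^+x|^2.
\]
Thus the energy $\cE_i$ measures the flow into the sink and the deviations from the proportions of the walk.

Since the graph is acyclic, a flow can be constructed state by state in either direction of time. Going forward, we may prescribe $x_{\Gamma_i^\downarrow}$, all $r_v$, and $D^+x$. Going backward, we may prescribe $x_{\Gamma_i^\uparrow}$, all $r_v$, and $D^-x$. The only restriction is that the prescribed deviations be orthogonal to $\beta_v$ or $\alpha_v$, respectively. If $w$ is balanced up to $i$, summing $\ip{x_v^-}{w_v^-}-\ip{x_v^+}{w_v^+}$ over the states gives
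\begin{equation}\label{eq:green}
\ip{D^-x}{D^-w}-\ip{D^+x}{D^+w}
=\ip{x}{w}_{\Gamma_i^\downarrow}-\ip{x}{w}_{\Gamma_i^\uparrow}-\sum_vr_v(x)q_v(w).
\end{equation}

\begin{lemma}\label{lem:hardy}
If $0\le i\le N$ and $x$ is balanced up to $i$, then
\begin{equation}\label{eq:P1}
|x_{\Gamma_i}|^2\lesssim K\,\cE_i(x).
\end{equation}
If $1\le i\le N$ and $x\in\R^{E_i}$ is balanced up to $i-1$, then the vectors $q=(q_v)_{v\in V_i}$ and $r=(r_v)_{v\in V_i}$ satisfy
\begin{align}
|q|^2&\lesssim\Lambda\,\cE_i(x),\label{eq:P2}\\
|x_{\Gamma_i}|^2&\lesssim(\Lambda/K)\bigl(\cE_i(x)+|r|^2\bigr).\label{eq:P3}
\end{align}
\end{lemma}
\begin{proof}
\emph{Step 1: a decomposition.} Let $x$ be balanced up to $i$. By the backward construction, $x=x'+x''$ with both parts balanced, $D^-x'=0$, and $x''=0$ on $\Gamma_i^\uparrow$. Identity (\ref{eq:green}) gives
\begin{equation}\label{eq:split}
|x''_{\Gamma_i^\downarrow}|^2+|D^+x''|^2=|D^-x|^2,
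\qquad\text{and hence}\qquad \cE_i(x')\le2\cE_i(x).
\end{equation}
Put $y(e)=x'_e/\sqrt{\mu(e)}$. Since $D^-x'=0$, the function $y$ vanishes on the edges to the sink. On the edges entering a state $v$ at a position $\le i$ it has a common value $y(v)$, which is the expected value of $y$ on the next edge. Thus $y$ is a martingale along the walk as long as the walker stays at positions $\le i$.

\emph{Step 2: a pointwise bound.} Call a window \emph{cut} if its lower hub is at a position $\le i$ and its upper hub at a position $>i$. The cut windows are nested. Let $H$ be the set of states that belong to them. Every edge of $\Gamma_i^\uparrow$ starts in $H$.

Let $\bar y(v)$ denote the $\mu$-weighted mean of $y$ over the downward edges leaving $v$. For $v\in H$ with upward edge $e$, put $g(v)=|y(e)-\bar y(v)|$. Put $g(v)=0$ for the last state of the root, which has no upward edge. Both $|y(e)|$ and $|y(v)|$ are at most $g(v)+|\bar y(v)|$.

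If $\theta_v$ is the probability of leaving $v$ downward, then $v\in H$ contributes at least $\theta_v(1-\theta_v)\mu(v)g(v)^2$ to $|D^+x'|^2$. Writing $H_0$ for the states of $H$ that do not belong to the root, we obtain from (\ref{eq:split})
\begin{equation}\label{eq:g}
\sum_{v\in H_0}\mu(v)g(v)^2\lesssim b^6\cE_i(x),\qquad
\sum_{v\in H}\mu(v)g(v)^2\lesssim F\cE_i(x).
\end{equation}
We claim that, if $v\in H$, or if $i+1$ is a site and $v\in V_{i+1}$, then
\begin{equation}\label{eq:point}
|\bar y(v)|\le\sum_{v'\in H,\ v\prec v'}g(v').
\end{equation}
Let $v$ belong to $J$, and follow a walker that leaves $v$ downward until it first reaches $H$ or the sink. Its upward moves before that time take place in windows that are not cut. These windows lie below $J$, so the walker stays below $J$. For the same reason, it cannot return to a cut window from which it has dropped.

Suppose that it reaches a state $v'\in H$ belonging to $I$. Then $J\subsetneq I$, and the walker has been inside $I$ throughout. No phase of $I$ has ended at an earlier hit since $v$, because this would have sent the walker to $H$. Hence $v\prec v'$. By the martingale property, $\bar y(v)$ is an average of zero and of values $y(v')$ with $v\prec v'$. Downward induction on the level, with the transitivity of $\prec$, proves (\ref{eq:point}).

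\emph{Step 3: proof of (\ref{eq:P1}).} For $v\in H$ put $g_0(v)=g(v)$. For $s\ge1$, let $g_s(v)$ be the part of the sum in (\ref{eq:point}) that comes from the window $s$ levels above that of $v$. It has at most $b^2$ terms, so Lemma~\ref{lem:mass} gives
\[
\sum_{v\in H}\mu(v)g_s(v)^2\le4b^6(1-2\eta)^s\sum_{v'\in H}\mu(v')g(v')^2.
\]
This also holds for $s=0$. We have $\sum_{s\ge0}(1-2\eta)^{s/2}\le1/\eta=b^{1/2}$. The triangle inequality and (\ref{eq:g}) therefore yield
\[
|x_{\Gamma_i^\uparrow}|^2\le\sum_{v\in H}\mu(v)\Bigl(\sum_{s\ge0}g_s(v)\Bigr)^2\lesssim b^7F\cE_i(x)=K\cE_i(x).
\]
By (\ref{eq:green}), $|x_{\Gamma_i^\downarrow}|^2\le|x_{\Gamma_i^\uparrow}|^2+\cE_i(x)$. This proves (\ref{eq:P1}).

If $i+1$ is a site, we apply the same argument to (\ref{eq:point}) for $v\in V_{i+1}$, now using the last two cases of Lemma~\ref{lem:mass}. The root contributes a single term to each sum, and we treat it separately. This gives
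\begin{equation}\label{eq:site}
\sum_{v\in V_{i+1}}\mu(v)\bar y(v)^2
\lesssim b\cdot b^2\cdot b^3T_0\sum_{H_0}\mu g^2+T_0\sum_H\mu g^2
\lesssim\Lambda\cE_i(x).
\end{equation}

\emph{Step 4: proof of (\ref{eq:P2}).} Now let $x$ be balanced up to $i-1$. For $v\in V_i$, let $m_v(x)$ be the $\mu$-weighted mean of $x_e/\sqrt{\mu(e)}$ over the downward edges leaving $v$. These edges lie in $\Gamma_{i-1}^\downarrow$ and have total probability $\theta_v\mu(v)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\bigl(q_v-\sqrt{\mu(v)}\,m_v(x)\bigr)^2\le\frac{|x_v^+-q_v\beta_v|^2}{\theta_v},\qquad
\mu(v)m_v(x)^2\le\frac1{\theta_v}\sum_ex_e^2,
\end{equation}
where the sum runs over the same edges. If $i$ is a hub, then $\theta_v\ge1/F$, and (\ref{eq:P1}) for $i-1$ gives
\begin{equation}\label{eq:hub}
|q|^2\lesssim FK\cE_i(x)\le(\Lambda/K)\cE_i(x).
\end{equation}
If $i$ is a site, then $\theta_v\ge\delta/T_0\ge1/\Lambda$. Decompose the restriction of $x$ to $E_{i-1}$ as in Step~1. The sum $\sum_v\mu(v)m_v(x')^2$ is $\lesssim\Lambda\cE_{i-1}(x)$ by (\ref{eq:site}). The same holds for $x''$, by (\ref{eq:split}) and the second inequality in (\ref{eq:cs}). The first inequality in (\ref{eq:cs}) now gives (\ref{eq:P2}).

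\emph{Step 5: proof of (\ref{eq:P3}).} An edge of $\Gamma_i$ without an end at $i$ lies in $\Gamma_{i-1}$ and is covered by (\ref{eq:P1}). For the edges with an end at $i$ we have
\begin{equation}\label{eq:local}
\sum_{v\in V_i}\bigl(|x_v^-|^2+|x_v^+|^2\bigr)\lesssim\cE_i(x)+|q|^2+|r|^2.
\end{equation}
Together with (\ref{eq:hub}), this settles the case of a hub.

At a site, the edges of $\Gamma_i$ with an end at $i$ enter the site, and all edges that leave the site lie in $\Gamma_{i-1}$. Sum $|x_v^-|^2-|x_v^+|^2$ over $V_i$. The edges within the site cancel, and $p_v^2-q_v^2=2q_vr_v+r_v^2$. So the squared norm of $x$ on the entering edges is at most
\[
|x_{\Gamma_{i-1}}|^2+\cE_i(x)+2|q||r|+|r|^2\lesssim(K+\sqrt\Lambda)\bigl(\cE_i(x)+|r|^2\bigr).
\]
Since $K\le\sqrt\Lambda\le\Lambda/K$, the proof is complete.
\end{proof}

Lemma~\ref{lem:hardy} bounds the energy from below. Upper bounds follow by duality.

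\begin{lemma}\label{lem:extend}
Let $1\le i\le N$, $r\in\R^{V_i}$ and $z\in\R^{\Gamma_i}$. There is a flow $x\in\R^{E_i}$, balanced up to $i-1$, with $r_v(x)=r_v$ on $V_i$ and $x_{\Gamma_i}=z$, such that
\[
\cE_i(x)\lesssim\Lambda|r|^2+K|z|^2.
\]
\end{lemma}
\begin{proof}
On the flows $w$ that are balanced up to $i$, consider the functional
\[
\ell(w)=\ip zw_{\Gamma_i^\downarrow}-\ip zw_{\Gamma_i^\uparrow}-\sum_{v\in V_i}r_vq_v(w).
\]
By (\ref{eq:P1}) and (\ref{eq:P2}), $\ell(w)^2\lesssim(\Lambda|r|^2+K|z|^2)\cE_i(w)$. Hence there are vectors $\xi^\pm$ in the ranges of $D^\pm$ such that
\[
\ell(w)=\ip{\xi^-}{D^-w}-\ip{\xi^+}{D^+w},\qquad|\xi^-|^2+|\xi^+|^2\lesssim\Lambda|r|^2+K|z|^2.
\]
Construct $x$ forward, with $x=z$ on $\Gamma_i^\downarrow$, the required values $r_v$, and $D^+x=\xi^+$. Subtracting the formula for $\ell$ from (\ref{eq:green}) gives
\[
\ip{D^-x-\xi^-}{D^-w}+\ip{x-z}{w}_{\Gamma_i^\uparrow}=0
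\]
for every balanced $w$. By the backward construction we may take $D^-w=D^-x-\xi^-$, and $w=x-z$ on $\Gamma_i^\uparrow$. Therefore $D^-x=\xi^-$ and $x=z$ on $\Gamma_i^\uparrow$.
\end{proof}

\section{Nested Schur complements of the associated saddle point system}\label{sec:schur}
We now write down the optimality system for minimizing the energy over the balanced flows with unit source. It has $2N$ blocks. For $1\le i\le N$, block $2i-1$ has one coordinate for each edge that has an end at position $i$ or passes over it. Block $2i$ has one coordinate for each state in $V_i$ and one for each edge in $\Gamma_i$.

For $x$ in block $2i-1$ and $\tilde x$ in block $2i+1$, define
\begin{equation}\label{eq:blocks}
\begin{gathered}
x^TA_{2i-1}x=\sum_{v\in V_i}\bigl(|x_v^--p_v\alpha_v|^2+|x_v^+-q_v\beta_v|^2+r_v^2\bigr),\qquad A_{2i}=0,\\
B_{2i-1}x=\begin{bmatrix}(r_v)_{v\in V_i}\\ x_{\Gamma_i}\end{bmatrix},\qquad
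B_{2i}^T\tilde x=\begin{bmatrix}0\\-\tilde x_{\Gamma_i}\end{bmatrix}\quad(i<N).
\end{gathered}
\end{equation}
For $i=1$ we add $|x_{\Gamma_0}|^2$ to the quadratic form. The right-hand side $f$ equals one at the source edge in block $2N$ and zero elsewhere.

Let $W_{2i-1}$ be the diagonal matrix with entry $K$ on $\Gamma_{i-1}$ and $1$ elsewhere. Let $W_{2i}$ be the diagonal matrix with entry $1$ on $V_i$ and $\Lambda/K$ on $\Gamma_i$.

\begin{theorem}\label{thm:schur}
There are absolute constants $C_0,C_1$ such that, for every schedule, the system (\ref{eq:blocks}) has positive definite Schur complements and satisfies (\ref{eq:kappa}) with $\hS_k=C_1W_k$ and any $\kappa\ge C_0\Lambda$. Each entry of its solution has modulus $\sqrt{\mu}$, where $\mu$ is the probability of the corresponding edge or state.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:extend} shows that $B_{2i-1}$ is onto. Recall that
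\[
h^T(BS^{-1}B^T)^{-1}h=\min\{x^TSx:Bx=h\}
\]
if $S$ is positive definite and $B$ is onto. By induction on $i$, this formula describes the quadratic forms of $S_{2i-1}$ and $S_{2i}^{-1}$ as minima of
\[
\cE_i(x)+|r|^2,\qquad r=(r_v(x))_{v\in V_i},
\]
over the flows $x\in\R^{E_i}$ that are balanced up to $i-1$. For $S_{2i-1}$, the values of $x$ on the edges of block $2i-1$ are prescribed. For $S_{2i}^{-1}$, the vectors $r$ and $z=x_{\Gamma_i}$ are prescribed. The positive definiteness needed at each stage of the induction follows from the first estimate below.

By (\ref{eq:P1}), $K|x_{\Gamma_{i-1}}|^2\lesssim K^2\cE_i(x)\le\Lambda\cE_i(x)$. Every other edge of block $2i-1$ has an end at $i$, and is controlled by (\ref{eq:local}) and (\ref{eq:P2}). Hence $W_{2i-1}\lesssim\Lambda S_{2i-1}$. In the other direction, $A_{2i-1}\lesssim I$, because each edge has at most two ends in $V_i$. For $i>1$, Lemma~\ref{lem:extend} at $i-1$ with $r=0$ bounds the remaining part of the form by a constant times $K|x_{\Gamma_{i-1}}|^2$. Thus
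\[
\Lambda^{-1}W_{2i-1}\lesssim S_{2i-1}\lesssim W_{2i-1}.
\]
For the even blocks, (\ref{eq:P3}) and Lemma~\ref{lem:extend} give
\[
|r|^2+\frac K\Lambda|z|^2\ \lesssim\
\begin{bmatrix}r\\z\end{bmatrix}^TS_{2i}^{-1}\begin{bmatrix}r\\z\end{bmatrix}
\ \lesssim\ \Lambda|r|^2+K|z|^2.
\]
This is the statement $\Lambda^{-1}W_{2i}\lesssim S_{2i}\lesssim W_{2i}$, and (\ref{eq:kappa}) follows.

To find the solution, give every edge in an odd block the value $\sqrt{\mu(e)}$. Then $p_v=q_v=\sqrt{\mu(v)}$, all deviations vanish, and the even block rows hold. In the even blocks, take $\sqrt{\mu(v)}$ on states, $\sqrt{\mu(e)}$ on upward edges, and $-\sqrt{\mu(e)}$ on downward edges.

In the odd rows of an edge $e$, the state where $e$ starts contributes $-\sqrt{\mu(e)}$. The state where it ends, or the sink term of $A_1$, contributes $\sqrt{\mu(e)}$. The remaining contribution in block $2i-1$ is the entry of $e$ in block $2i$ minus its entry in block $2i-2$, where absent entries count as zero. These contributions cancel at every position.
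\end{proof}

\section{Proof of the lower bound}\label{sec:proof}
Theorem~\ref{thm:schur} holds for every schedule. We may therefore let the method itself write the schedule.

\begin{proposition}\label{prop:adv}
Take parameters as in (\ref{eq:par}), and let $n\ge12b^d$, $\kappa\ge C_0\Lambda$ and $0<\varepsilon\le1/2$. Put $R=\lfloor F\ln(1/\varepsilon)/5\rfloor$. Then $\Cost(n,\kappa,\varepsilon)\ge RT_d$.
\end{proposition}
\begin{proof}
Put $T=RT_d$ and suppose that a deterministic method always succeeds in fewer than $T$ steps.

\emph{The form of the system.} We use (\ref{eq:blocks}) for a schedule of $2T$ hits, which is still to be chosen. Scale this system by the diagonal matrices $(C_1W_k)^{-1/2}$, and call its blocks $\bar A_k,\bar B_k,\bar f_k$. For $2N<k\le n$ let the blocks be empty. The method is given the system with blocks
\[
A_k=I+U_k(\bar A_k-I)U_k^T,\qquad B_k=U_{k+1}\bar B_kU_k^T,\qquad f_k=U_k\bar f_k,\qquad\hS_k=I,
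\]
where $U_k$ has orthonormal columns in $\R^m$. Its Schur complements are $I+U_k(\bar S_k-I)U_k^T$, so (\ref{eq:kappa}) holds. Its solution is $u_k=U_k\bar u_k$. We fix $m$ in advance, larger by $T$ than every block size that can arise from a schedule of $2T$ hits.

\emph{Answering the steps.} A step with index $2i-1$ or $2i$, where $i$ is a site, appends a hit at $i$ to the schedule. Other steps append nothing. A coordinate is \emph{born} when its state, or the state where its edge starts, is created. The coordinates of the source edge, of the initial state and of the edges leaving it are born at the outset, and this fixes $f$. When a coordinate of block $k$ is born, we choose its column of $U_k$ orthogonal to the earlier columns and to all vectors $z_k$ submitted so far, including the current one.

In every step, the vectors $U_l^Tz_l$ are therefore supported on coordinates born before that step. We check that the entries of the requested block row in these columns are already determined, and vanish in all rows not yet born.

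The probability of an edge and the positions of both its ends are known at its birth. The only information that may be missing is the state where it ends, and this happens only if the edge ends at a site $i$. By (\ref{eq:blocks}), this state affects only the block rows $2i-1$ and $2i$. A step at one of these rows is a hit at $i$, which creates the state. At that moment all edges entering and leaving it are known and born. So every step can be answered, and the answer remains correct however the schedule is continued.

\emph{Completing the system.} Answer steps until the method stops or requests step number $T$. Extend the schedule arbitrarily to $T$ hits, and then repeat these $T$ hits once. Choose the remaining columns orthogonal to the earlier columns, to the vectors submitted in the answered steps, and to the output $\tilde u$ if there is one. The resulting system is admissible and agrees with all answers. By assumption, the method has therefore stopped, and it has done so before hit number $T$.

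Hit $T$ ends the $R$-th phase of the root. Split $u=u'+u''$, where $u''$ contains the coordinates of the upward edge created by this hit and of all states and edges that follow it. Then $u''$ is orthogonal to $u'$ and to $\tilde u$. By Lemma~\ref{lem:visit} and rule (c), the probability $\sigma$ of this upward edge satisfies
\[
\sigma\ge(1-1/F)^{2R}\ge e^{-4R/F}>\varepsilon.
\]
All counters and shares are reset at hit $T$. The second half of the walk is thus a copy of the first, with all probabilities multiplied by $\sigma$. There are two exceptions, and both only increase $|u''|$: the upward edge takes the place of the shorter source edge, and the last edge to the sink has a larger probability. Theorem~\ref{thm:schur} now gives $|u''|^2\ge\sigma|u'|^2$. Hence
\[
\frac{|\tilde u-u|^2}{|u|^2}\ge\frac{|u''|^2}{|u|^2}\ge\frac{\sigma}{1+\sigma}>\frac\varepsilon2\ge\varepsilon^2,
\]
which is a contradiction.
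\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $M=n/12$ and $b_0=\lfloor(\kappa/C_0)^{1/100}\rfloor$, and take $\kappa_0$ so large that $b_0\ge64$. Suppose that $64\le b\le b_0^2$ and $b^d\le M$. Then $T_0=\lfloor\kappa/(C_0b^{12})\rfloor$ is at least $b^{38}$, so Proposition~\ref{prop:adv} applies and gives
\begin{equation}\label{eq:final}
\Cost(n,\kappa,\varepsilon)\ge RT_0P^d\gtrsim\kappa P^d\ln(1/\varepsilon).
\end{equation}
It remains to choose $b$ and $d$. Note that $P\ge(1-5\eta)b^2$.

If $M<64$, take $b=64$ and $d=0$. If $64\le M<b_0$, take $b=\lfloor M\rfloor$ and $d=1$. In both cases $P^d\gtrsim n^2$.

If $M\ge b_0$, take $d=\lfloor\ln M/\ln b_0\rfloor$ and $b=\lfloor M^{1/d}\rfloor$. Then $b_0\le b\le b_0^2$, and
\[
P^d\ge M^2\Bigl((1-5\eta)\frac{b^2}{(b+1)^2}\Bigr)^d\ge M^2(1-6\eta)^d\ge M^2e^{-12\eta d}\ge M^{2-12/(\sqrt{b_0}\ln b_0)}.
\]
For $\kappa_0$ large enough, $12/(\sqrt{b_0}\ln b_0)\le\kappa^{-1/200}$. Inserting this in (\ref{eq:final}) proves the theorem.
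\end{proof}

Corollary~\ref{cor:tight} follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:upper}, since $n^{\kappa^{-1/200}}\le e$ when $\kappa\ge(\ln n)^{200}$.

\section{Concluding remarks}\label{sec:end}
We have determined the worst-case order of the deterministic cost of (\ref{eq:A}), in the number of blocks, the quality of the approximations and the accuracy simultaneously, for $n\ge12$ and $\kappa\ge\max\{\kappa_0,(\ln n)^{200}\}$. In this range the block diagonal method is optimal. Signs, triangular forms and permutations can still gain constant factors, as in the experiments of \cite{CJL}, and they can gain more on particular problems. A better worst-case order for deterministic methods requires more accurate approximations or additional information about the problem.

Some lower limit on $\kappa$ is necessary, since $2n-1$ steps suffice for $\kappa=1$. Our constant $\kappa_0$ and the exponent $200$ are very large and have not been optimized, so the theorem is an asymptotic statement. The hard systems also have large blocks, and they depend on the method. The proof does not cover randomized methods, and it does not decide whether the exponent of $n$ equals $2$ for some fixed $\kappa$.

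\end{document}
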